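# Testing Exclusion in Triangular Models with an Unknown First Stage: Denseness under Rank Invariance and an Amenability Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which restrictions on the outcome equation make an instrument testable when the treatment is scalar and continuous and the monotone first stage is unknown. We show that rank invariance does not. Suppose a scalar outcome and the treatment have a joint density given the instrument. Then their distribution is a total variation limit of triangular models with a valid instrument and one strictly monotone scalar error in each equation. Hence no test of that model has power above its size against such a distribution, whatever the instrument. The approximating outcome equations are smooth, but their derivatives are not uniformly bounded. More generally, we describe a functional form by a group of transformations of the error. If the group is amenable, the model with exclusion is dense in the model without it, for every instrument. Under a normalization condition, the converse also holds. Separable and location-scale equations are amenable, while affine equations for two outcomes are not.

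**Keywords:** Triangular models, exclusion restriction, rank invariance, functional form, nontestability, amenability.

## 1 Introduction

Instrumental variable (IV) studies with a continuous treatment usually restrict the form of the outcome equation. These restrictions deliver identification, and they also appear to make the instrument testable. Goff, Kédagni and Wu (2024, henceforth GKW) describe the two ends of the range. At one end, they test parametric separable models. At the other, they consider the triangular model of Imbens and Newey (2009) with an unrestricted outcome equation. They show that it has no testable implications beyond regularity when the treatment, the instrument and the first-stage rank are linked one to one. Their rationalizing model uses a two-dimensional outcome error. They raise the question of how little functional form must be relaxed before testability is lost.

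Several leading nonparametric models lie between these ends. One is the separable outcome equation used by Newey, Powell and Vella (1999). Another is the rank invariant model, in which each equation is strictly increasing in a scalar error. Rank invariance is strong enough to identify the whole outcome equation from a binary instrument, under support conditions (Torgovitsky, 2015; D'Haultfœuille and Février, 2015). One would expect further instrument values to supply a test.

In this paper, we show that they do not, as long as the first stage is nonparametric and no bound is placed on the derivatives of the outcome equation. Theorem 1 states that the rank invariant model is dense, in total variation, among all distributions in which the outcome and the treatment have a joint conditional density. The instrument may be discrete, continuous or multivariate. When the treatment has interval support, the result holds even if its conditional density is known up to a factor $1\pm\varepsilon$. The approximating models can also have a weighted average effect near any chosen number.

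Theorem 2 answers the question of GKW for functional forms described by a group of transformations of the error. The deciding property is amenability of the group. For an amenable group, imposing exclusion does not change the total variation closure of the model. For a nonamenable group satisfying a normalization condition, it changes the closure for some finitely supported instrument. We also give two settings in which three instrument values suffice for testability. One has two outcomes, an affine outcome equation and overlapping first-stage densities. The other has rank invariance and a separable *first* stage.

The study of testability in IV models goes back to Pearl (1995). For discrete treatments, see Kitagawa (2015) and Kédagni and Mourifié (2020). For continuous treatments, Gunsilius (2021) proves nontestability with structural functions that are not monotone, and argues that continuity and monotonicity restrictions can restore testability in the population. D'Haultfœuille, Hoderlein and Sasaki (2024) test exclusion in control function models under smoothness conditions. Guo et al. (2024, 2026) derive testable conditions for additive models. Horowitz (2012) shows that the nonparametric conditional mean IV model has no uniformly consistent specification test without smoothness restrictions.

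Our notion of nontestability is that of Romano (2004) and Canay, Santos and Shaikh (2013). The difficulty here is that the approximating models must satisfy full independence and be monotone in both errors. Monotonicity excludes the rearrangements used by Gunsilius. The bound on the first-stage density excludes hiding the instrument in the fine digits of the treatment, in the manner of Shah and Peters (2020).

Section 2 gives an example and the framework. Section 3 treats rank invariance, and Section 4 treats general functional forms. Section 5 presents restrictions that restore testability, and Section 6 concludes. Proofs are in the appendices.

## 2 Testability in Triangular Models

### 2.1 Simple Separable Model

We begin with a case that can be solved by hand. Let $Z\in\{0,1,2\}$ be independent of a nondegenerate normal vector $(U_0,W)$, and let
$$X=Z+W,\qquad Y=c(Z)+U_0 .$$
The treatment has no effect, and the instrument has a direct effect. If $c$ is not affine, the testable implication of GKW for the linear IV model fails.

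Write $\{x\}$ for the fractional part of $x$. For large $N$, put
$$\tilde X=Z+c(Z)/N+W,\qquad U=U_0-N\{W\},\qquad \tilde Y=N\{\tilde X\}+U .$$
This is a separable model with a valid instrument. We have $\tilde Y=Y$ unless $\{W\}+c(Z)/N\notin[0,1)$. Hence the law of $(\tilde Y,\tilde X,Z)$ converges in total variation to that of $(Y,X,Z)$.

The example relies on two special features. The first stage preserves fractional parts, and the direct effects are translations. Our results remove both.

### 2.2 The General Model

Let $Y\in\mathbb R^d$ and $X\in\mathbb R$. The instrument $Z$ takes values in a standard Borel space, and its distribution is held fixed. Let $\mathcal L$ be the set of laws under which $(Y,X)$ has a Lebesgue density given $Z$. We write $\phi_z$ and $F_z$ for the density and CDF of $X$ given $Z=z$. The norm $\|\cdot\|$ is the $L^1$ norm for densities and the corresponding total variation norm for measures.

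Consider the model
$$Y=g(X,U),\qquad X=h(Z,V),\tag{1}$$
with Borel functions $g,h$ and $U\in\mathbb R^d$. Let $G$ be a group of homeomorphisms of $\mathbb R^d$ that preserve Lebesgue null sets.

**Assumption 1 (Independence).** $Z$ is independent of $(U,V)$, and $(U,V)$ has a Lebesgue density.

**Assumption 2 (Monotone first stage).** $V$ is uniform on $(0,1)$. For every $z$, $h(z,\cdot)$ is continuous and strictly increasing, and $h(z,V)$ has a density.

**Assumption 3 (Functional form).** $g(x,\cdot)\in G$ for every $x$.

Let $\mathcal M(G)$ be the set of laws generated by (1) under Assumptions 1–3. Let $\mathcal N(G)$ be the larger set obtained by dropping exclusion, so that $Y=g(X,Z,U)$ with $g(x,z,\cdot)\in G$.

**Example 1 (Separable and location-scale equations).** Translations give $Y=m(X)+U$. Increasing affine maps of $\mathbb R$ give $Y=m(X)+\sigma(X)U$.

**Example 2 (Rank invariance).** Let $G_\uparrow$ consist of the increasing homeomorphisms of $\mathbb R$ that, together with their inverses, preserve null sets. Let $PL$ be the subgroup of maps with finitely many affine pieces.

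**Example 3 (Several outcomes).** Invertible affine maps of $\mathbb R^d$ give $Y=m(X)+\Sigma(X)U$.

For $a\in G$ and a density $f$, let $af$ be the density of $a(U)$ when $U\sim f$. The map $f\mapsto af$ is an $L^1$ isometry. We say that $a_n\to a$ if $\|a_nf-af\|\to0$ for every $f$. This makes $G$ a separable metrizable topological group. The map $x\mapsto g(x,\cdot)$ is Borel by the Pettis measurability theorem.

If $\nu_v$ is the density of $U$ given $V=v$, then the density of $Y$ given $(X,Z)=(x,z)$ in model (1) is
$$g(x,\cdot)\,\nu_{F_z(x)}.\tag{2}$$
Let $P,Q\in\mathcal L$ have conditional outcome densities $p$ and $q$, evaluated at $(X,Z)$. For any versions of these densities, the triangle inequality gives
$$\mathbb E_P\|p-q\|\le2\|P-Q\|,\qquad \|P-Q\|\le \mathbb E\|\phi^P_Z-\phi^Q_Z\|+\mathbb E_P\|p-q\|.\tag{3}$$

### 2.3 Distance and Testability

For a hypothesis $\mathcal H\subset\mathcal L$, let $\operatorname{dist}(P,\mathcal H)=\inf_{Q\in\mathcal H}\|P-Q\|$. The following standard argument explains why we study this distance. Let $\mathcal C$ be a totally bounded class of laws containing $P$, such as a Hölder ball of densities on a compact set. Let $\mathcal C^\eta$ be its open $\eta$-neighborhood. The data are i.i.d.

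**Proposition 1.**

(a) If $\operatorname{dist}(P,\mathcal H)=0$, then for every $\eta>0$ and every sample size, a test of level $\alpha$ on $\mathcal H\cap\mathcal C^\eta$ has power at most $\alpha$ at $P$.

(b) If $\operatorname{dist}(P,\mathcal H)=\delta>0$ and $\eta<\delta/4$, there are tests whose size on $\mathcal H\cap\mathcal C^\eta$ tends to zero and whose power at $P$ tends to one.

*Proof.* See Appendix A.

## 3 Nontestability under Rank Invariance

Fix a continuously differentiable, compactly supported probability density $\lambda$ on $\mathbb R$. When $d=1$, define
$$\theta=-\int\lambda'(x)\,\mathbb E[g(x,U)]\,dx .$$
This is the $\lambda$-weighted average derivative of the average structural function.

**Theorem 1 (Denseness of the rank invariant model).** Let $d=1$, and let $Z$ have any distribution. Take $P\in\mathcal L$, $\beta\in\mathbb R$ and $\varepsilon\in(0,1)$. There is a model satisfying Assumptions 1–3 with $G=G_\uparrow$ whose law $Q$ satisfies $\|P-Q\|<\varepsilon$, and which has all of the following properties.

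(i) $g$ is $C^\infty$ with $\partial g/\partial u>0$, and $(U,V)$ has a positive $C^\infty$ density on $\mathbb R\times(0,1)$.

(ii) $|\theta-\beta|<\varepsilon$.

(iii) If, under $P$, the support of $X$ given $Z=z$ is an interval for every $z$, then
$$(1-\varepsilon)\phi^P_z\le\phi^Q_z\le(1+\varepsilon)\phi^P_z\quad\text{for every }z.\tag{4}$$

*Proof.* See Appendix D.

**Remark 1.** By Proposition 1, no test of the rank invariant model has power above its size at any $P\in\mathcal L$. The same limiting argument applies to (ii). A confidence interval for $\theta$ with coverage $1-\alpha$ throughout the model is unbounded with probability at least $1-\alpha$ under every $P\in\mathcal L$.

**Remark 2.** Theorem 1 concerns approximation, and it cannot be strengthened to exact rationalization. Proposition 3 below gives a smooth law outside the model. Nor does the theorem conflict with tests that assume known smoothness bounds, since our approximating functions oscillate ever faster as $\varepsilon\to0$.

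Denseness extends to longer recursive systems, in which each variable is excluded from every equation but the next.

**Corollary 1 (Recursive systems).** Suppose that $(X_1,\dots,X_m)\in\mathbb R^m$ has a density given $Z$. The law of $(Z,X_1,\dots,X_m)$ is a total variation limit of laws of systems
$$X_1=g_1(Z,U_1),\qquad X_j=g_j(X_{j-1},U_j)\quad(j=2,\dots,m).$$
Here $Z$ is independent of $(U_1,\dots,U_m)$, and each $g_j$ is continuous and strictly increasing in its scalar error. The errors may depend on one another.

*Proof.* See Appendix D.

## 4 Extension to General Functional Forms

### 4.1 An Amenability Criterion

In Section 2.1, the structural shift $N\{X\}$ is nearly uniform on a long interval. Adding a direct effect hardly changes its distribution. The next condition asks for the same property in a general group.

**Condition 1 (Amenability).** For every finite $S\subset G$, every finite set $\mathcal F$ of densities and every $\eta>0$, there are jointly distributed, finitely valued random elements $b$ and $(b_s)_{s\in S}$ of $G$ such that
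$$\|\operatorname{law}(b_s)-\operatorname{law}(b)\|\le\eta,\qquad \mathbb E\|b_sb^{-1}f-sf\|\le\eta\qquad(s\in S,\ f\in\mathcal F).$$

This is amenability of the topological group $G$, in the form given by Schneider and Thom (2018, Theorems 3.2 and 4.5). Our proofs use only the condition as stated. Every solvable group satisfies it: take $b$ uniform on a Følner set and $b_s=sb$. The group $PL$ satisfies it by Lemma 5 in Appendix F.

For the converse, we need an error distribution that pins down the transformation.

**Condition 2 (Normalization).** There is a density $f_0$ such that $\|a_nf_0-f_0\|\to0$ implies that $a_n$ converges to the identity $e$ of $G$.

Every group of affine maps satisfies Condition 2, by Lemma 6.

**Theorem 2 (Testability of exclusion).**

(a) Suppose that $G$ satisfies Condition 1. For every distribution of $Z$, every $P\in\mathcal N(G)$ and every $\varepsilon\in(0,1)$, there is $Q\in\mathcal M(G)$ satisfying $\|P-Q\|<\varepsilon$ and (4).

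(b) Suppose that $G$ satisfies Condition 2 but not Condition 1. For some finitely supported instrument, there is $P\in\mathcal N(G)$ with $\operatorname{dist}(P,\mathcal M(G))>0$. It can be chosen so that $X$ is not independent of $Z$.

*Proof.* See Appendix C.

**Remark 3.** Part (a) covers Example 1. It also covers Example 3 when $\Sigma$ is lower triangular. These models still restrict the shape of the conditional outcome distribution. The theorem says that exclusion adds nothing testable to those restrictions. For instance, under Assumptions 1 and 2, a model $Y=m(X,Z)+U$ with any direct effect is a limit of models $Y=m(X)+U$.

### 4.2 Two Ingredients of the Proof

The first lemma replaces the fractional part in Section 2.1. It provides intervals that a piecewise affine first stage maps onto one another.

**Lemma 1 (Tiles).** Let $A$ be a finite set of increasing affine maps of $\mathbb R$, let $B\subset\mathbb R$ be finite, let $\mu$ be an absolutely continuous probability measure, and let $\eta>0$. There is a finite family $\mathcal T$ of disjoint, nondegenerate compact intervals with a subfamily $\mathcal T_0$ such that:

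1. no member of $\mathcal T_0$ meets $B$;
2. $\alpha J\in\mathcal T$ for all $\alpha\in A$ and $J\in\mathcal T_0$;
3. $\mu(\bigcup\mathcal T_0)>1-\eta$.

*Proof.* See Appendix B.

The second lemma replaces the small shift $c(Z)/N$. It shows that an order-preserving map can carry out almost all of an arbitrary permutation of labels. Call a word *balanced* if all letters of its alphabet occur equally often. For a permutation $\pi$ of the alphabet, $\pi w$ denotes $w$ with $\pi$ applied to each letter.

**Lemma 2 (Words).** For every finite alphabet and every $\eta>0$, there is a balanced word $w$, of some length $n\ge1$, with the following property. For every permutation $\pi$, the words $w$ and $\pi w$ have a common subsequence of length at least $(1-\eta)n$.

*Proof.* See Appendix B.

We write this word on every tile, and let the letter at $x$ select the map $g(x,\cdot)$. The original first stage then preserves letters on most of the line. A small monotone perturbation lets each instrument value permute them. Amenability turns these permutations into the required direct effects.

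## 5 Restrictions That Restore Testability

The proof of Theorem 2(b) uses a weak instrument. With two outcomes, an observable overlap condition is enough.

**Proposition 2 (Two outcomes).** Let $G$ be the group of invertible affine maps of $\mathbb R^2$. Let $Z$ take $K$ values with positive probability. Suppose that the densities $\phi_1,\dots,\phi_K$ have interval supports and satisfy
$$\int\max_z\phi_z(x)\,dx<K-1.\tag{5}$$
Then some $P\in\mathcal N(G)$ with these first-stage densities has $\operatorname{dist}(P,\mathcal M(G))>0$. In particular, $G$ violates Condition 1.

*Proof.* See Appendix E.

Inequality (5) requires $K\ge3$. If $Z\in\{0,1,2\}$ and $X\mid Z\sim N(\delta Z,1)$ with $\delta\ge0$, its left side is $4\Phi(\delta/2)-1$. It then holds for all $\delta\le1.34$.

With one outcome, testability can come from the first stage. Let $\mathcal H_{\rm sep}\subset\mathcal M(G_\uparrow)$ consist of the laws for which $X=\pi(Z)+W$, where $W$ is a function of $V$. Both $\pi$ and the law of $W$ are unknown.

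**Proposition 3 (Separable first stage).** Let $Z$ be uniform on $\{0,1,2\}$, let $U_0$ and $W_0$ be standard normal, and let all three be independent. Let $P$ be the law under which $X=Z+W_0$ and $Y$ equals $U_0$, $U_0+1$ or $2U_0$ according as $Z=0,1$ or $2$. Then $\operatorname{dist}(P,\mathcal H_{\rm sep})>0$.

*Proof.* See Appendix E.

**Remark 4.** Under Assumptions 1 and 2, $h(z,\cdot)=F_z^{-1}$. Any rank invariant model with the same first-stage densities as this $P$ therefore belongs to $\mathcal H_{\rm sep}$. Thus (4) cannot be replaced by equality. The model can be testable when the first stage is known exactly, yet nontestable when its density is known up to any factor $1\pm\varepsilon$.

## 6 Summary and Discussion

We have studied triangular models with a scalar continuous treatment, continuously distributed outcomes and an unknown monotone first stage. Without quantitative smoothness bounds, neither rank invariance nor a separable outcome equation makes exclusion testable. Among group-based functional forms satisfying Condition 2, exclusion is nontestable for every instrument exactly when the group is amenable.

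When a parametric IV model is rejected, moving to one of these amenable models leaves no further check on exclusion. Any power against violations of exclusion that such a test retains must come from additional assumptions, such as derivative bounds or a separable first stage. We do not determine how the required sample size grows with a derivative bound, and we do not treat discrete outcomes.

# Appendices

## A Proof of Proposition 1

(a) Take $Q_k\in\mathcal H$ converging to $P$. Eventually $Q_k\in\mathcal C^\eta$. Since $\|Q_k^{\otimes n}-P^{\otimes n}\|\le n\|Q_k-P\|$, the rejection probabilities under $Q_k$ converge to that under $P$.

(b) Cover $\mathcal C^\eta$ by finitely many balls of radius $2\eta$, and keep those that meet $\mathcal H$. Their centers satisfy $\|C_i-P\|\ge\delta-2\eta$. Choose functions $|t_i|\le1$ with $\mathbb E_{C_i}t_i-\mathbb E_Pt_i=\|C_i-P\|$. Every $Q$ in the $i$th ball has $\mathbb E_Qt_i-\mathbb E_Pt_i\ge\delta-4\eta$. Reject when, for every $i$, the sample mean of $t_i$ is below $\mathbb E_Pt_i+(\delta-4\eta)/2$. Hoeffding's inequality gives both claims. ∎

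## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

We use the following theorem of Ornstein and Weiss (1980) and Connes, Feldman and Weiss (1981). Suppose a countable amenable group acts by Borel maps on a standard $\sigma$-finite measure space and preserves null sets. Then, off an invariant null set, its orbit relation is an increasing union of Borel equivalence relations with finite classes.

The group $H$ generated by $A$ is countable and solvable, hence amenable. It acts freely off a countable invariant set, which we discard. By the theorem, there is a Borel subrelation $R$ with finite classes such that
$$E=\{t\notin B:\ t\,R\,\alpha t\text{ for all }\alpha\in A\}$$
has $\mu(E)>1-\eta$.

Let $c$ be the least element of an $R$-class. By freeness, there are unique finite sets $D^0\subset D\subset H$ such that the class is $Dc$ and its intersection with $E$ is $D^0c$. Sort the least elements into Borel sets $C_i$ according to the countably many pairs $(D_i,D_i^0)$. Then:

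- the sets $\gamma C_i$, for $\gamma\in D_i$, are pairwise disjoint over all $(i,\gamma)$;
- those with $\gamma\in D_i^0$ have union $E$;
- $\alpha D_i^0\subset D_i$ for every $\alpha\in A$.

Keep finitely many $i$, and replace each $C_i$ by a compact subset, so that the sets with $\gamma\in D_i^0$ still have total measure above $1-\eta$. The finitely many compact sets $\gamma C_i$ are at positive distance from one another. Those with $\gamma\in D_i^0$ are also at positive distance from $B$. Both facts persist when each $C_i$ is replaced by a small enough closed neighborhood.

That neighborhood has finitely many components, each a nondegenerate compact interval. Let $\mathcal T$ consist of their images under $\gamma\in D_i$. Let $\mathcal T_0$ consist of their images under $\gamma\in D_i^0$. All three properties follow. ∎

### B.2 Proof of Lemma 2

For words of equal length $n$, let $\rho(w,w')$ be one minus the length of their longest common subsequence divided by $n$. This is the $\bar f$ metric of ergodic theory (see Ornstein, Rudolph and Weiss, 1982). The distance between two concatenations of equal-length blocks is at most the average distance between corresponding blocks. We need a balanced $w$ with $\rho(w,\pi w)\le\eta$ for all $\pi$. The argument adapts the symmetrization of means in Es-Sahib and Heinich (1999) and Ando, Li and Mathias (2004).

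We use induction on the alphabet size $k$. The case $k=1$ is trivial. For $k=2$, take a long word $1212\cdots12$.

Let $k\ge3$, and let $t$ be a balanced word on $k-1$ letters that has the property with tolerance $\delta$. For words $w_1,\dots,w_{k-1}$ of equal length, let $t[w_1,\dots,w_{k-1}]$ be obtained by replacing each letter $j$ of $t$ by $w_j$. Two facts follow from the choice of $t$.

- Changing the arguments moves this word by at most the average distance by which the arguments move.
- Reordering the arguments moves it by at most $\delta$, because this amounts to permuting the letters of $t$.

Start from the one-letter words $w_i^0=i$, for $i=1,\dots,k$. Define
$$w_i^{r+1}=t\big[(w_j^r)_{j\ne i}\big],\qquad \Delta_r=\max_{i,j}\rho(w_i^r,w_j^r),\qquad e_r=\max_{\pi,i}\rho(\pi w_i^r,w^r_{\pi(i)}).$$
We pass from $w_i^{r+1}$ to $w_j^{r+1}$ by changing one argument and reordering. Hence
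$$\Delta_{r+1}\le\Delta_r/(k-1)+\delta .$$
We pass from $\pi w_i^{r+1}$ to $w_{\pi(i)}^{r+1}$ by replacing each argument $\pi w_j^r$ by $w_{\pi(j)}^r$ and reordering. Hence $e_{r+1}\le e_r+\delta$. Since $\Delta_0=1$ and $e_0=0$,
$$\rho(\pi w_i^r,w_i^r)\le e_r+\Delta_r\le2r\delta+2^{-r}.$$
The concatenation $w=w_1^r\cdots w_k^r$ obeys the same bound. It is balanced, because each level uses all words of the previous level equally often. Choose $r$ large and then $\delta$ small. ∎

## C Proof of Theorem 2

### C.1 Part (a)

A *histogram* is a density with finitely many steps that is positive on a bounded interval and zero elsewhere. Its quantile function is continuous, strictly increasing and piecewise affine.

Call a law *simple* if there are a finite partition of the instrument space and a finite partition of $(0,1)$ into intervals $I_j$ with the following properties. Identifying $z$ with its cell:

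- $\phi_z$ is a histogram whose quantile function $h_z$ equals an affine map $\alpha_{zj}$ on $I_j$;
- for $v\in I_j$, the density of $Y$ given $X=h_z(v)$ and $Z=z$ is $s_{zj}f_j$, where $s_{zj}\in G$ and $f_j$ is a density.

By Lemma 3, every law in $\mathcal N(G)$ is a limit of simple laws. By Lemma 4, denseness implies the version with (4). It therefore suffices to approximate a simple law $P$. Fix $\eta\in(0,1)$.

**Step 1: permutations.** Apply Condition 1 to the maps $s_{zj}$ and the densities $f_j$. Approximate the joint probabilities by rationals. The random elements can then be defined on a finite uniform probability space $\Omega$, with both bounds equal to $2\eta$.

Put $a_\omega=b(\omega)$. Since the laws of $b$ and $b_{s_{zj}}$ are within $2\eta$, there is a permutation $\sigma_{zj}$ of $\Omega$ with $a_{\sigma_{zj}\omega}=b_{s_{zj}}(\omega)$ outside a fraction $\eta$ of $\Omega$. Thus
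$$\frac1{|\Omega|}\sum_{\omega}\big\|a_{\sigma_{zj}\omega}a_\omega^{-1}f_j-s_{zj}f_j\big\|\le4\eta .\tag{6}$$

**Step 2: labels.** Apply Lemma 1 to the maps $\alpha_{zj}$, the endpoints of the $I_j$, and the uniform measure on $(0,1)$. Discard from $\mathcal T_0$ any tile outside $(0,1)$. Each remaining member of $\mathcal T_0$ lies in one $I_j$.

Take a word $w$ of length $n$ over $\Omega$ from Lemma 2. Divide every tile of $\mathcal T$ into $n$ equal parts, and let $\ell=w_i$ on the $i$th part. Extend $\ell$ to any step function $\mathbb R\to\Omega$ with finitely many steps. Since $h_z$ maps each $J\in\mathcal T_0$ affinely onto a tile,
$$\ell(h_z(v))=\ell(v)\tag{7}$$
for every $z$ and every $v$ interior to a part of such a $J$.

**Step 3: perturbing the first stage.** Fix $z$ and $J\in\mathcal T_0$ with $J\subset I_j$. Lemma 2 gives positions $i_1<\dots<i_r$ and $i'_1<\dots<i'_r$ such that $r\ge(1-\eta)n$ and $w_{i'_t}=\sigma_{zj}(w_{i_t})$ for all $t$.

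Call the central subinterval of relative length $1-\eta$ the *core* of a part. Let $\psi_z$ translate the core of part $i_t$ onto the core of part $i'_t$, for every $t$. Let it fix the endpoints of $J$ and be affine on the remaining gaps. All gaps have positive length in both the domain and the range, so $\psi_z$ is an increasing homeomorphism of $J$. Let $\psi_z$ be the identity outside $\bigcup\mathcal T_0$.

Let $M_z$ be the union of the cores that were translated. Its measure is at least $(1-\eta)^3\ge1-3\eta$. On $M_z\cap I_j$, we have $\psi_z'=1$ almost everywhere. By (7), we also have there
$$\ell\big(h_z(\psi_z(v))\big)=\sigma_{zj}\,\ell(v).\tag{8}$$

**Step 4: the model.** Define
$$h(z,v)=h_z(\psi_z(v)),\qquad g(x,\cdot)=a_{\ell(x)},\qquad \nu_v=a_{\ell(v)}^{-1}f_j\quad(v\in I_j).\tag{9}$$
Draw $(U,V)$ independently of $Z$, with $V$ uniform and $U\mid V=v\sim\nu_v$. Assumptions 1–3 hold. Call the resulting law $Q$.

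Condition on $Z=z$. Since $h_z$ is injective, it suffices to compare the laws of $(Y,T)$, where $T=h_z^{-1}(X)$. Under $P$, their joint density at $t\in I_j$ is $s_{zj}f_j$. Under $Q$, $T=\psi_z(V)$. Take $v\in M_z\cap I_j$ and $t=\psi_z(v)$, which also lies in $I_j$. By (8), the joint density under $Q$ at $t$ is
$$a_{\sigma_{zj}\ell(v)}\,a_{\ell(v)}^{-1}f_j .$$
Each law gives mass at most $3\eta$ to $\{T\notin\psi_z(M_z)\}$. Hence the conditional laws are at distance at most
$$6\eta+\sum_j\ \sum_{J\in\mathcal T_0,\,J\subset I_j}\int_J\big\|a_{\sigma_{zj}\ell(v)}a_{\ell(v)}^{-1}f_j-s_{zj}f_j\big\|\,dv .$$
Because $w$ is balanced, (6) bounds each integral by $4\eta|J|$. Therefore $\|P-Q\|\le10\eta$. ∎

### C.2 Part (b)

For a finite $S\subset G$ containing $e$, define $P_S\in\mathcal N(G)$ as follows. Let $Z$ be uniform on $S$, let $X=V$, let $U\sim f_0$ be independent of $(Z,V)$, and let $Y=Z(U)$.

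Suppose that every $P_S$ is at distance zero from $\mathcal M(G)$. We derive Condition 1. Fix $S$, $\mathcal F$ and $\eta$, and take models $(g^n,h^n,\nu^n)$ whose laws converge to $P_S$. Using one uniform variable $V$, put
$$b^n_s=g^n(h^n(s,V),\cdot)\in G\qquad(s\in S).$$
By (2) and (3), with the expectation taken under the approximating law, $\mathbb E\|b_s^n\nu_V^n-sf_0\|\to0$. Since $G$ acts by isometries,
$$\|s^{-1}b_s^n(b_e^n)^{-1}f_0-f_0\|\le\|f_0-b_e^n\nu_V^n\|+\|b_s^n\nu_V^n-sf_0\|.\tag{10}$$
By Condition 2, $s^{-1}b_s^n(b_e^n)^{-1}\to e$ in probability. Bounded convergence gives $\mathbb E\|b_s^n(b_e^n)^{-1}f-sf\|\to0$ for every $f$.

By exclusion, $b_s^n$ is the same function of the treatment for every $s$. Hence
$$\|\operatorname{law}(b_s^n)-\operatorname{law}(b_e^n)\|\le\|\phi_s^n-\phi_e^n\|\to0 .$$

Fix a large $n$. Round every $b_s^n$ to the nearest of the first $m$ terms of a dense sequence in $G$, using the same rule for all $s$. Rounding does not increase the distance between the laws. By bounded convergence, it changes the expectations by $o(1)$ as $m\to\infty$. This proves Condition 1, a contradiction.

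Thus some $P_S$ is at positive distance from $\mathcal M(G)$. Shifting $X$ by a small nonconstant function of $Z$ keeps the law in $\mathcal N(G)$ and keeps the distance positive. ∎

## D Proofs of Results in Section 3

### D.1 Proof of Theorem 1

The change of variables $Y\mapsto Y-\beta X$ preserves total variation, and adding $\beta x$ to $g$ adds $\beta$ to $\theta$. We may therefore assume $\beta=0$. Lemma 4 delivers (iii) without changing $g$ or the law of $(U,V)$. It remains to approximate $P$ arbitrarily well by models satisfying (i) and (ii).

By Lemma 3, we may assume that $P$ is simple for the group $PL$, with every $f_j$ uniform on $(0,1)$. By Lemma 5, the construction in Appendix C.1 applies. It gives a model (9) within $10\eta$ of $P$.

**Average effect.** The bound $10\eta$ does not depend on the values of $\ell$ off the tiles. It also holds if $w$ is replaced by $N$ consecutive copies of itself. Take a compact interval containing the tiles and the support of $\lambda$. Write the repeated word on each tile and on each remaining gap of that interval. As $N\to\infty$,
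$$\int\lambda'(x)\mathbf 1\{\ell(x)=\omega\}\,dx\to\frac1{|\Omega|}\int\lambda'(x)\,dx=0\quad\text{for every }\omega .$$
The error $U$ lies in the bounded set $\bigcup_\omega a_\omega^{-1}([0,1])$, which does not depend on $N$. So the numbers $\mathbb E[a_\omega(U)]$ stay bounded, and $\theta\to0$. Fix a large $N$.

**Smoothness.** Convolve $g$ with a smooth, even probability kernel of small support. The result is $C^\infty$, and its derivative in $u$ lies between two positive constants. It equals $g$ outside a small neighborhood of the finitely many horizontal and vertical lines where $g$ jumps or has a kink. These lines have probability zero. As the kernel shrinks, both the law and $\theta$ change by $o(1)$.

Next, extend the step function $v\mapsto\nu_v$ as a constant beyond each end of $(0,1)$. Mollify it in $v$, and convolve it with a narrow normal density in $u$. This gives a positive smooth density for $(U,V)$ under which $V$ is still uniform. As the kernels shrink, this density converges in $L^1$ to the original one, and the second moments of $U$ stay bounded. Since $|g(x,u)|\le C(1+|u|)$, the law and $\theta$ again change by $o(1)$. ∎

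### D.2 Proof of Corollary 1

We prove the claim for all instruments by induction on $m$. We add the requirements that the errors have a joint density and that each $g_j$ belongs to $PL$ as a function of its error. For $m=1$, approximate $z\mapsto\phi_z$ by a finitely valued map into histograms. Take $U_1$ uniform and extend the quantile functions to elements of $PL$.

For $m\ge2$, apply the induction hypothesis to $(X_2,\dots,X_m)$ with instrument $(Z,X_1)$. Up to a small error, we may assume that
$$X_2=\tilde g(Z,X_1,U_2),\qquad X_j=g_j(X_{j-1},U_j)\quad(j\ge3),$$
where $(U_2,\dots,U_m)$ has a density $f$ and is independent of $(Z,X_1)$.

Put $Y=(X_2,U_3,\dots,U_m)$, and let $PL$ act on its first coordinate. The density of $Y$ given $(Z,X_1)$ has the form $s(Z,X_1)f$ with $s\in PL$. By Lemmas 3 and 5 and Appendix C.1, the law of $(Y,X_1,Z)$ is approximated by a model (9).

In that model, $X_1=h(Z,V)$ and $X_2=a_{\ell(X_1)}(U_2')$. The other coordinates of $Y$ are errors $U_3',\dots,U_m'$. The vector $(V,U')$ has a density and is independent of $Z$, and each $h(z,\cdot)$ extends to an element of $PL$. Generate $X_3,\dots,X_m$ with the same functions $g_j$ as before. This applies a fixed measurable map to $Y$, so it cannot increase the total variation error. ∎

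## E Proofs of Results in Section 5

### E.1 Proof of Proposition 2

We use the classical ping-pong configuration. An affine map acts through its linear part on the circle of lines through the origin. Choose $2K$ disjoint nondegenerate closed arcs $A_z$ and $R_z$. Let $s_z$ be a linear map with eigenlines interior to $A_z$ and $R_z$, and corresponding eigenvalues $t$ and $1/t$. For large $t$, it maps the complement of $R_z$ into $A_z$.

Let $P$ have the given first stage and $Y=s_ZU$. Here $U$ is independent of $(Z,V)$ and has the density $f_0$ of Lemma 6. Suppose that models $(g^n,h^n,\nu^n)$ have laws converging to $P$. Put
$$b_z^n=g^n(h^n(z,V),\cdot),\qquad c_z^n=s_z^{-1}b_z^n .$$
As in (10), $\|c_z^n(c_1^n)^{-1}f_0-f_0\|\to0$ in probability. By Lemma 6, the coefficients of $c_z^n(c_1^n)^{-1}$ converge in probability to those of the identity.

Fix a line $\xi$. With probability tending to one, the $K$ lines $c_z^n\xi$ are closer to one another than any two of the arcs are. On that event, $c_z^n\xi\in R_z$ for at most one $z$. For every other $z$, we have $b_z^n\xi\in A_z$.

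The sets $B_z^n=\{x:g^n(x,\cdot)\xi\in A_z\}$ are disjoint. Taking expectations,
$$K-1-o(1)\le\sum_z\int_{B_z^n}\phi_z^n\le\int\max_z\phi_z+o(1).$$
This contradicts (5). The last claim follows from Theorem 2(a). ∎

### E.2 Proof of Proposition 3

Suppose that $Q_n\in\mathcal H_{\rm sep}$ converges to $P$. Write $\pi_z=\pi(z)$, normalize $\pi_0=0$, and suppress the index $n$. The law of $W$ converges to $N(0,1)$, so $\pi_z\to z$.

Let $H_w$ be the CDF of $U$ given $W=w$, and let $u(x,\cdot)$ be the inverse of $g(x,\cdot)$. Under $Q_n$, the CDF of $Y$ given $(x,z)$ is $H_{x-\pi_z}(u(x,y))$. Under $P$ it is $\Phi_z(y)$, where
$$\Phi_0(y)=\Phi(y),\qquad\Phi_1(y)=\Phi(y-1),\qquad\Phi_2(y)=\Phi(y/2).$$

Fix $\kappa>0$. Call $x$ bad if these two CDFs differ by more than $\kappa$ for some $y$ and $z$. By (3), the Lebesgue measure of the bad points in $[-1,4]$ tends to zero. For large $n$, there is therefore $w\in[0,1]$ such that none of
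$$x_1=w,\qquad x_2=w+\pi_2-\pi_1,\qquad x_3=w+\pi_2$$
is bad. Take $(y_1,y_2,y_3)=(5/6,\,0,\,4/3)$ and $u_i=u(x_i,y_i)$. Then
$$\begin{aligned}
x_1-\pi_1&=x_2-\pi_2, &\Phi_1(y_1)&<\Phi_2(y_2),\\
x_2-\pi_0&=x_3-\pi_1, &\Phi_0(y_2)&<\Phi_1(y_3),\\
x_3-\pi_2&=x_1-\pi_0, &\Phi_2(y_3)&<\Phi_0(y_1).
\end{aligned}$$
Choose $\kappa$ below half the smallest of the three gaps. Each row then gives a strict inequality between two values of the same nondecreasing function $H$. These imply $u_1<u_2<u_3<u_1$, which is impossible. ∎

## F Auxiliary Supporting Results

For $P\in\mathcal L$, let $k(z,v)$ be the density of $Y$ given $Z=z$ and $X=F_z^{-1}(v)$.

**Lemma 3.** A law $P\in\mathcal L$ is a limit of simple laws in each of the following cases.

(i) $k(z,v)=s(z,v)\nu_v$ for Borel maps $s$ into $G$ and $\nu$ into the densities.

(ii) $d=1$ and $G=PL$. In this case every $f_j$ can be taken uniform on $(0,1)$.

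*Proof.* For a density $\phi$ with CDF $F$ and a density-valued map $k$ on $[0,1]$, put
$$L(\phi,k)(y,x)=\phi(x)\,k(F(x))(y).$$
The density of $(Y,X)$ given $Z=z$ is $L(\phi_z,k(z,\cdot))$. Since $F(X)$ is uniform,
$$\|L(\phi,k)-L(\phi,k')\|=\int_0^1\|k(v)-k'(v)\|\,dv .\tag{11}$$
If $k$ is continuous, then $L(\cdot,k)$ is continuous, because $L^1$ convergence of densities implies uniform convergence of CDFs. Every $k$ is an $L^1$ limit of its moving averages. By (11), $L(\cdot,k)$ is then a uniform limit of continuous maps, so it is continuous for every $k$.

By (11) and bounded convergence, it now suffices to approximate $\phi_z$ and $k(z,v)$ in measure. A Borel map into a separable metric space is a limit in measure of maps that are constant on the cells of finite product partitions. The values can be taken in any given dense set, and the cells in $v$ can be taken to be intervals.

Approximate $z\mapsto\phi_z$ in this way by histograms. In case (i), approximate $s$ and $\nu$ separately, and use the continuity of the action. In case (ii), approximate $k$ by histograms, each of which is the image of the uniform density under a map in $PL$. A common refinement of the partitions gives a simple law. ∎

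The next lemma is a one-dimensional Lipschitz truncation, in the manner of Acerbi and Fusco (1984).

**Lemma 4.** Let $P\in\mathcal L$ have interval first-stage supports, let $\tilde Q\in\mathcal M(G)$, and let $\varepsilon\in(0,1)$. By changing only the first stage of the model for $\tilde Q$, one obtains $Q\in\mathcal M(G)$ that satisfies (4) and
$$\|P-Q\|\le\varepsilon+(2+10/\varepsilon)\|P-\tilde Q\|.$$

*Proof.* Let $F_z$ and $\tilde F_z$ be the first-stage CDFs under $P$ and $\tilde Q$. Put $\eta_z=\|\phi_z-\tilde\phi_z\|$, so that $\mathbb E\eta_Z\le\|P-\tilde Q\|$. Define
$$D_z(t)=\tilde F_z(F_z^{-1}(t))-t\quad(0<t<1),\qquad D_z(0)=D_z(1)=0 .$$
This function is continuous on $(0,1)$ and has variation at most $\eta_z$ on $[0,1]$.

Let $E_z$ be the set of $t\in(0,1)$ with $|D_z(t')-D_z(t)|\le\varepsilon|t'-t|$ for all $t'\in[0,1]$. Every other $t$ is an endpoint of an interval on which this inequality fails. Disjoint intervals of this kind have total length at most $\eta_z/\varepsilon$. By the Vitali covering lemma, the complement of $E_z$ has measure at most $5\eta_z/\varepsilon$.

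Let $\bar D_z(t)$ be the median of the three numbers
$$-\varepsilon\min(t,1-t),\qquad \inf_{t'\in[0,1]}\{D_z(t')+\varepsilon|t-t'|\},\qquad\varepsilon\min(t,1-t).$$
The function $\bar D_z$ is $\varepsilon$-Lipschitz, vanishes at $0$ and $1$, and equals $D_z$ on $E_z$. It is jointly Borel in $(z,t)$, because the infimum can be taken over rationals.

Thus $\bar F_z=F_z+\bar D_z\circ F_z$ is a CDF whose density satisfies (4). Use $\bar F_z^{-1}$ as the new first stage. It satisfies Assumption 2, since its support is the same interval as under $P$.

By (2), the conditional outcome densities of $Q$ and $\tilde Q$ agree whenever $F_z(x)\in E_z$. Under $P$, this event fails with probability at most $5\|P-\tilde Q\|/\varepsilon$. The two inequalities in (3) give the bound. ∎

For the next lemma we use Lemma 2.4 of Gravin, Sun and Tang (2023, arXiv version). It states that for all $n$ and $\eta>0$, there are finitely valued random integers $N_1<\dots<N_n$ such that any two subsequences of equal length have laws within $\eta$ in total variation. The use of such Ramsey-type facts for groups of increasing maps goes back to Pestov (1998), who works with weaker topologies.

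**Lemma 5.** The group $PL$, acting on the first coordinate of $\mathbb R^d$, satisfies Condition 1.

*Proof.* Fix $S$, $\mathcal F$ and $\eta$. Apply Lemma 1 to the affine pieces and the kinks of the maps in $S$. Take $\mu$ to be the average of the first marginals of the densities in $\mathcal F$, and use tolerance $\eta/|\mathcal F|$. Then $\bigcup\mathcal T_0$ has probability at least $1-\eta$ under each of those marginals.

List the tiles in order as $J_1<\dots<J_n$, and let $I$ index $\mathcal T_0$. For $s\in S$ and $i\in I$, the map $s$ sends $J_i$ affinely onto a tile $J_{\tau_s(i)}$. The map $\tau_s$ is strictly increasing.

For an increasing integer vector $N$, choose $a_N\in PL$ that maps $[2N_i,2N_i+1]$ affinely onto $J_i$ for every $i$. Draw $N$ as in the cited lemma. By maximal coupling, for each $s$ there is a copy $N^s$ of $N$ such that, with probability at least $1-\eta$,
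$$N^s_{\tau_s(i)}=N_i\quad\text{for all }i\in I .$$
Take these copies conditionally independent given $N$, and put $b=a_N$ and $b_s=a_{N^s}$.

The laws of $b$ and $b_s$ are equal. On the displayed event, $b_sb^{-1}=s$ on $\bigcup\mathcal T_0$. Hence $\mathbb E\|b_sb^{-1}f-sf\|\le4\eta$ for every $f\in\mathcal F$. Since $\eta$ is arbitrary, Condition 1 holds. ∎

**Lemma 6.** Let $f_0$ be a density supported on a simplex $\Delta\subset\mathbb R^d$, affine on $\Delta$, with distinct positive values at the vertices. If invertible affine maps satisfy $\|a_nf_0-f_0\|\to0$, then their coefficients converge to those of the identity. Consequently $\|a_nf-f\|\to0$ for every density $f$.

*Proof.* Under $f_0$, the probability of $a_n^{-1}(\Delta)$ tends to one. If the linear parts of $a_n$ were unbounded, then along a subsequence these sets would lie in slabs of vanishing width, which is impossible. So the linear parts are bounded. The translations are bounded too, because $a_n(\Delta)$ meets $\Delta$. The same reasoning applies to $a_n^{-1}$.

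Every limit point $a$ is therefore invertible and satisfies $af_0=f_0$. Such a map preserves $\Delta$, so it preserves volume and permutes the vertices. It then preserves the values of $f_0$, so it fixes every vertex and is the identity. The last claim follows by approximating $f$ with continuous, compactly supported densities. ∎
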